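\documentclass[11pt]{article}
\usepackage[scale=0.82]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\G{\mathcal{G}}
\def\L{\mathcal{L}}
\def\B{\mathcal{B}}
\def\eps{\varepsilon}

\title{Controlled Random Walks among Frozen Traps\\
and a Fractional Hamilton Jacobi Bellman Equation of Anomalous Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuous time random walk (CTRW) on $\Z^d$, $d\ge3$, whose mean waiting times are i.i.d., attached to the sites, and have a power tail of index $\beta$. A controller who knows the medium chooses each jump law from a compact set of at least two symmetric, elliptic, nearest-neighbour laws. The fundamental solution of the Bellman operator defines an effective dimension $d_*$. We assume $d_*>2$ and $\beta_*:=\beta d_*/d<1$. For compactly supported Lipschitz terminal rewards we prove that the scaled optimal pay-off converges in probability to the unique classical solution of a fractional Hamilton Jacobi Bellman equation with nonlinear memory. Its order is $\beta_*$, which is strictly less than $\beta$. In particular, control can create a fractional limit from waiting times with finite mean.
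\end{abstract}

\section{Introduction}

\subsection{Plan}

Kolokoltsov and Veretennikova \cite{KV} argued heuristically that the optimal pay-off of a CTRW with controlled jumps, and with waiting times of tail index $\beta\in(0,1)$, converges to a solution of a fractional Hamilton Jacobi Bellman (HJB) equation of order $\beta$. Such equations now have a well-posedness theory \cite{KV2,GN,TY}; for dynamic programming for subdiffusions see \cite{DPP}. In \cite{KV} the waiting times do not depend on where the particle is. In a disordered medium they do, since the long waits are caused by traps which stay in place. This is Bouchaud's trap model \cite{Bou}. Without control the difference disappears in the limit: Ben Arous and \v Cern\'y \cite{BC} proved that for $d\ge3$ the trap model has the same scaling and the same limit as a CTRW of index $\beta$.

We ask whether the fractional HJB equation likewise describes control in such a medium. We show that it does not when the covariance of the jumps is controlled, and we find the equation that replaces it when $d_*>2$ and $\beta d_*/d<1$.

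The new order comes from the following count. The best probability of hitting a site at distance $\ell$ is of order $\ell^{2-d_*}$, where $d_*<d$. Traps of depth $T$ have spacing $\ell=T^{\beta/d}$. While travelling a distance $R$ the controller gets $(R/\ell)^2$ attempts to hit one. So the deepest traps within reach satisfy $\ell^{d_*}=R^2$, that is,
\[
T=R^{2/\beta_*},\qquad \beta_*=\beta d_*/d .
\]
Steering towards traps competes with steering towards the reward. For this reason the limiting equation couples the memory and the Hessian in one Hamiltonian.

The exponent $d_*$ is due to Armstrong, Sirakov and Smart \cite{ASS}. Anomalous exponents for controlled martingales with one target appear in \cite{GPZ,AZ}, and we borrow from \cite{AZ} the device of bending a homogeneous solution into lattice barriers. The closest homogenization results we know are \cite{CL,LL}. They treat stationary fully nonlinear equations with small obstacles placed on a periodic lattice, whose critical size is set by the fundamental solution. The general theories \cite{CSW,AS} assume uniform ellipticity or a $d$-th moment for its inverse, whereas here $\beta<d$. We also use Evans' perturbed test functions \cite{Ev}, and the Efron--Stein inequality for a corrector, in the spirit of \cite{AL}.

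Section 2 collects background and Section 3 states the results. Section 4 estimates hitting probabilities and Section 5 constructs the Hamiltonian. In Section 6 we pass to the limit when only deep traps delay the particle. We solve the limiting equation in Section 7 and restore the shallow traps in Section 8.

\subsection{Notation}

\begin{itemize}
\item $d\ge3$, and $U$ is a compact subset of $\{u\in(0,1)^d:\sum_iu^i=1\}$ with at least two points.
\item $L^uf(x)=\frac12\sum_iu^i\,(f(x+e_i)+f(x-e_i)-2f(x))$ on $\Z^d$, and $\L f=\max_{u\in U}L^uf$.
\item $\langle u,M\rangle=\frac12\sum_iu^iM_{ii}$ and $F(M)=\max_{u\in U}\langle u,M\rangle$ for symmetric matrices $M$.
\item $\P,\E$ refer to the medium, and $P_x,E_x$ to the walk started at $x$ in a fixed medium.
\item $[f]_p=\sup_{x\in\Z^d}(\E|f(x)|^p)^{1/p}$ for a random field $f$, and $\|\cdot\|$ is the supremum norm.
\item $B_r(x)$ is an open ball, $B_r=B_r(0)$, and $C_\infty$ denotes continuous functions vanishing at infinity.
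\item $\B$ is the cone of Borel, almost everywhere continuous $b:(0,\infty)\to[0,\infty)$ with $b(w)\le C\min(w,1)$ for some $C$. Those vanishing on $(0,\eta)$ form $\B_\eta$.
\item $c,C$ are positive constants that do not depend on the scale $R$ or on the strategy.
\end{itemize}

\section{Fractional calculus and elliptic equations}

We first recall a standard form of the Caputo derivative $D_t^{*\beta}$, $\beta\in(0,1)$. For smooth $S$ let $v(t,w)$ solve $w\partial_tv=S-v$ with $v(0,w)=S(0)$. Then $S-v=\int_0^te^{-(t-s)/w}S'(s)\,ds$, and so
\[
\int_0^\infty(S(t)-v(t,w))\frac{dw}{w^{1+\beta}}=\Gamma(\beta)\int_0^t\frac{S'(s)\,ds}{(t-s)^\beta}=\Gamma(\beta)\Gamma(1-\beta)D_t^{*\beta}S(t).
\]
Thus the fractional HJB equation $D_t^{*\beta}S=F(D^2S)$ can be written as
\begin{equation}\label{caputo}
H_0(D^2S,v-S)=0,\qquad H_0(M,b)=F(M)+c\int_0^\infty b(w)\frac{dw}{w^{1+\beta}} .
\end{equation}
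Its order is expressed by the identity $H_0(M,b(a\,\cdot))=H_0(M,a^\beta b)$ for $a>0$. We use the same identity to define the order of a nonlinear memory term.

We need the following published results.

\begin{itemize}
\item[(F1)] \cite[Theorem 3, Remark 1.4]{ASS}. The nonconstant solutions of $F(D^2\Phi)=0$ in $\R^d\setminus\{0\}$ that are bounded below near $0$ and above near infinity form a single family $\{a\Phi+a':a>0,\ a'\in\R\}$. One can take $\Phi$ homogeneous of some degree $-\kappa$, or logarithmic, in which case $\kappa=0$. If $\kappa>0$ then $\Phi>0$. If $F(D^2\Psi)\le0$ in $\R^d\setminus\{0\}$ for a positive $\Psi$ homogeneous of degree $-a<0$, then $\kappa\ge a$.
\item[(F2)] \cite[Theorems 6.6 and 8.1]{CC}. Let $G(M,y)$ be convex and uniformly elliptic in $M$, and locally H\"older in $y$ uniformly in $M$. Then viscosity solutions of $G(D^2S,y)=0$ are locally $C^{2,\alpha}$ for some $\alpha>0$.
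\item[(F3)] \cite{KT}. Let $x\mapsto u(x)\in U$ be arbitrary and $r\ge1$. If $\sigma$ is the exit time from $B_r(x)$ of the chain with generator $L^{u(\cdot)}$, and $f\ge0$, then
\[
E_x\sum_{n<\sigma}f(X_n)\le Cr\Big(\sum_{z\in B_r(x)}f(z)^d\Big)^{1/d}.
\]
By dynamic programming this extends to history-dependent controls. Also, solutions of $L^{u(\cdot)}f=0$ in $B_{2r}$ satisfy $|f(x)-f(x')|\le C(|x-x'|/r)^c\sup_{B_{2r+1}}|f|$ in $B_r$.
\end{itemize}
We also use comparison, stability and Perron's method for viscosity solutions \cite{CIL}, and the fact that half-relaxed limits of monotone consistent schemes are viscosity sub- and supersolutions \cite{BS}.

We call $d_*=\kappa+2$ the \emph{effective dimension}.

\begin{lem}\label{dim}
If $u^i<1/2$ for all $u\in U$ and all $i$, then $d_*>2$. Whenever $d_*>2$, we have $d_*<d$.
\end{lem}

\begin{proof}
For $a>0$, the sign of $\langle u,D^2|y|^{-a}\rangle$ is that of $(a+2)\sum_iu^iy_i^2/|y|^2-1$. So the first claim follows from (F1).

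For the second, fix $u\in U$. In the coordinates $y_i/\sqrt{u^i}$ the function $\Phi$ is superharmonic. Its restriction $\varphi>0$ to the unit sphere therefore satisfies $\Delta_{S^{d-1}}\varphi+\kappa(d_*-d)\varphi\le0$. Integration gives $d_*\le d$, and equality forces $\varphi$ to be constant. In that case $\Phi$ is a multiple of $(\sum_iy_i^2/u^i)^{-\kappa/2}$, which cannot hold for two different $u$.
\end{proof}

\section{A controlled CTRW among frozen traps}

\begin{defn}
The medium is an i.i.d.\ family of depths $\tau_x\ge1$, $x\in\Z^d$, with $\P(\tau_0>s)\sim s^{-\beta}$ as $s\to\infty$, where $\beta>0$. Let $\gamma_0,\gamma_1,\dots$ be independent exponential variables of mean one. The particle waits at $X_n$ for the time $\tau_{X_n}\gamma_n$. A control $u_n\in U$ is then chosen, and $X_{n+1}=X_n\pm e_i$ with probability $u_n^i/2$ each. A strategy $\tilde u=(u_0,u_1,\dots)$ may use the medium, the past of the walk and its waiting times, and independent randomization.
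\end{defn}

The dynamic programming equation of this problem is $\tau_x\partial_tS=\L S$. Throughout the rest of the paper we assume $d_*>2$. For $R\ge1$ put
\[
\beta_*=\beta d_*/d,\qquad T=R^{2/\beta_*},\qquad \ell=R^{2/d_*},\qquad w_x=\tau_x/T,\qquad A_\eta=\{x:w_x\ge\eta\}.
\]
Thus $R^2=\ell^{\kappa+2}$ and $\ell^d\,\P(x\in A_\eta)\to\eta^{-\beta}$. Let $Y(t)$ be the position at time $tT$. The scaled optimal pay-off with terminal reward $g$ is
\[
S_R(t,x)=\sup_{\tilde u}E_x\,g(Y(t)/R).
\]
It is a function of the medium.

Let $p_-$ and $p_+$ be the infimum and supremum over strategies of $P_0(X_n\ne0\text{ for all }n\ge1)$, and put $\chi(s)=\max(p_-s,p_+s)$. We shall see that $p_->0$. Let $\hat g$ be the least nonnegative function in $C_\infty(\R^d)$ with $\hat g\ge g$ and $F(D^2\hat g)\le0$ in the viscosity sense; its existence is shown in Section 7. The limiting equation, to be compared with \eqref{caputo}, is
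\begin{equation}\label{main}
\boxed{\begin{aligned}
&H\big(D^2S(t,y),\,(v(t,y,\cdot)-S(t,y))_+\big)=0,&&S(0,y)=\hat g(y),\\
&w\,\partial_tv(t,y,w)=\chi\big(S(t,y)-v(t,y,w)\big),&&v(0,y,w)=g(y).
\end{aligned}}
\end{equation}
Here $t,w>0$. The function $v$ is determined by $S$, and represents the pay-off of a particle in a trap of depth $w$. A \emph{classical solution} is a continuous $S$ on $[0,\infty)\times\R^d$ which vanishes as $|y|\to\infty$ locally uniformly in $t$, and which for $t>0$ is locally Lipschitz in $t$, is $C^2$ in $y$, and satisfies \eqref{main} pointwise. The Lipschitz condition ensures that $(v-S)_+\in\B$.

\begin{thm}\label{T1}
Assume $d_*>2$ and $\beta_*<1$. There is a deterministic real function $H(M,b)$, $b\in\B$, depending only on $U$ and $\beta$, which is subadditive and positively homogeneous in $(M,b)$, nondecreasing in $b$, and satisfies
\begin{equation}\label{Hprop}
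H(M,0)=F(M),\qquad H(M,b(a\,\cdot))=H(M,a^{\beta_*}b)\quad(a>0),\qquad H(0,\1_{[1,\infty)})>0,
\end{equation}
such that the following holds for every compactly supported Lipschitz $g$.
\begin{itemize}
\item[(i)] Equation \eqref{main} has a unique classical solution $S$.
\item[(ii)] For every $t>0$, $\ \lim_{R\to\infty}\sup_{x\in\Z^d}\E\,|S_R(t,x)-S(t,x/R)|=0$.
\item[(iii)] $S$ is nonincreasing in $t$ and tends uniformly to $0$ as $t\to\infty$. It is positive everywhere if $g$ is positive somewhere.
\end{itemize}
\end{thm}

The threshold $\beta=d/d_*$ is sharp: above it no strategy delays the particle beyond the diffusive scale.

\begin{thm}\label{T2}
If $d_*>2$ and $\beta_*>1$, then $\E\sup_{\tilde u}E_0\sum_{n<R^2}\tau_{X_n}\gamma_n\le CR^2$.
\end{thm}

\begin{rem}
By Lemma \ref{dim}, Theorem \ref{T1} applies to every $U$ with all $u^i<1/2$. It then covers all $\beta\le1$, and also the nonempty range $1<\beta<d/d_*$, in which the depths have finite mean.
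\end{rem}

\begin{rem}
Suppose that the depth is drawn afresh at every step, as in \cite{KV}. Since $\beta_*<\min(\beta,1)$, the first $KR^2$ steps then take time $o(T)$ in probability, for every $K$. By Lemma \ref{one}(d) below, the pay-off at time $tT$ tends to $0$. So by (iii) the two models have different limits. Note also that the initial value in \eqref{main} is $\hat g$ rather than $g$.
\end{rem}

All the value functions below are limits of finite-step dynamic programming iterations. They are measurable in the medium, and nearly optimal strategies can be chosen measurably. We use this without further comment.

\section{Hitting estimates for the controlled walk}

For $r\ge1$ let $q=q_r=(1+r^{-2})^{-1}$, so that $r^{-2}\sum_{n\ge0}q^{n+1}=1$. With $\sigma_0$ the hitting time of the origin, define
\[
\G_rf(x)=\sup_{\tilde u}r^{-2}E_x\sum_{n\ge0}q^{n+1}f(X_n),\qquad h(x)=\sup_{\tilde u}P_x(\sigma_0<\infty),\qquad h_r(x)=\sup_{\tilde u}E_xq^{\sigma_0}.
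\]
The operators $\L$ and $\G_r$ are subadditive. Let $\mathcal F_n$ be the history up to and including the choice of $u_n$. For bounded $\Psi$,
\begin{equation}\label{dynkin}
E[q^{n+1}\Psi(X_{n+1})-q^n\Psi(X_n)\mid\mathcal F_n]=q^{n+1}(L^{u_n}\Psi-r^{-2}\Psi)(X_n).
\end{equation}
Hence, for bounded nonnegative $\Psi,f_1,f_2$,
\begin{equation}\label{super}
\L\Psi\le f_2-f_1\quad\Longrightarrow\quad \G_rf_1\le r^{-2}\Psi+\G_rf_2 .
\end{equation}
The process $q^n\sum_i\cosh((X_n^i-x^i)/r)$ is a supermartingale. So the exit time $\sigma$ from $B_\rho(x)$ satisfies
\begin{equation}\label{exit}
E_xq^\sigma\le Ce^{-c\rho/r}.
\end{equation}

\begin{lem}\label{one}
\begin{itemize}
\item[(a)] The ratio $h/\Phi$ has a finite positive limit at infinity, and $p_->0$. We normalize $\Phi$ so that the limit is $1$.
\item[(b)] $h_r(x)\le Ch(x)e^{-c|x|/r}$. If $|x|\le r$, then $h(x)-h_r(x)\le C((1+|x|)/r)^{\kappa/d}h(x)$.
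\item[(c)] For $A\subset\Z^d$ and $\rho\ge1$ put $N_A(x)=|A\cap B_\rho(x)|$ and $\Sigma_A(x)=\sum_{z\in A\cap B_\rho(x)}h(x-z)$. Then
\[
\G_r(\1_A+\rho^{-2}\Sigma_A)\le Cr^{-2}\Sigma_A+C\rho^{-d_*}\G_rN_A .
\]
\item[(d)] Given $\Lambda_0\ge1$ and $\delta>0$, there are $\Lambda>\Lambda_0$ and $K\ge1$ such that the step
\[
\theta=\min\{n:|X_n|\ge\Lambda R\}\wedge\lceil KR^2\rceil
\]
satisfies $P_x(|X_n|\le\Lambda_0R\text{ for some }n\ge\theta)\le\delta$ for all $R$, $x$ and $\tilde u$. For $f\ge0$,
\begin{equation}\label{occ}
E_x\sum_{n<\theta}f(X_n)\le e^{K+1}R^2\,\G_Rf(x).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) By (F2), $\Phi$ is $C^{2,\alpha}$ away from $0$. By homogeneity, $|D\Phi|\asymp\Phi/|y|$. If $\Theta$ is smooth and increasing, the chain rule and $F(D^2\Phi)=0$ show that $F(D^2\Theta(\Phi))$ has the sign and the order of $\Theta''(\Phi)\Phi^2|y|^{-2}$. For the functions $\Theta$ used below, Taylor's formula gives
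\[
\L\Theta(\Phi)=F(D^2\Theta(\Phi))+O(\Theta(\Phi)|x|^{-2-\alpha})\qquad(|x|\to\infty).
\]
Put $\Phi_\pm=\Phi\mp\Phi^{1+\eps}$ with $0<\kappa\eps<\alpha$. There is then $r_0$ such that $\Phi_+>0$ and $\L\Phi_+<0<\L\Phi_-$ for $|x|\ge r_0$.

Optional stopping gives $h\le C\Phi_+$ for $|x|\ge r_0$, so $h$ vanishes at infinity. Also $h>0$, and $\L h=0$ off the origin. By the discrete maximum principle, an inequality $h\le a\Phi_+$ or $h\ge a\Phi_-$ on a shell $\{s\le|x|<s+1\}$ with $s\ge r_0$ extends to all $|x|\ge s$. In particular $h\asymp(1+|x|)^{-\kappa}$.

By (F3), $s^\kappa h(s\,\cdot)$ converges locally uniformly on $\R^d\setminus\{0\}$ along some sequence $s\to\infty$. The limit solves $F=0$, and so equals $a\Phi$ with $a>0$ by (F1). Comparison from the shells of this sequence gives $h/\Phi\to a$. The strong maximum principle gives $h<1$ off the origin, so $p_-=-\L h(0)>0$.

\smallskip
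We now build a barrier for (b) and (c). Choose $a$ with $a\Phi_+\ge2$ on $r_0\le|x|\le r_0+2$, and then $r_1>r_0+2$ with $a\Phi_+\le1$ for $|x|\ge r_1$. Let $Q=2-|x|^2/(r_1+2)^2$. Define $\psi$ as $Q$ for $|x|\le r_0+2$, as $\min(Q,a\Phi_+)$ for $r_0\le|x|\le r_1+2$, and as $a\Phi_+$ for $|x|\ge r_1$. These definitions agree on the overlaps. We have $\psi\asymp h$ and $\L\psi<0$ everywhere.

The function $\tilde\psi=\psi^{1-1/d}$ satisfies $\L\tilde\psi\le-c(1+|x|)^{-2}\tilde\psi$. On bounded sets this follows from concavity, and for large $|x|$ from the computation in (a). Since $\kappa/d<2$, for $|x|\le\rho$ we get
\begin{equation}\label{bend}
\rho^{-\kappa/d}\tilde\psi\asymp\Big(\frac{1+|x|}{\rho}\Big)^{\kappa/d}h,\qquad \L(\rho^{-\kappa/d}\tilde\psi)\le-c\rho^{-2}h .
\end{equation}

(b) For the first bound apply \eqref{exit} to $B_{|x|/2}(x)$. For the second use a feedback with $L^uh=0$ off the origin. Then \eqref{dynkin} gives $h-h_r\le\G_rh$. Now $h\le Cr^{-\kappa}$ outside $B_r$, while $\G_r(h\1_{B_r})\le Cr^{-\kappa/d}\tilde\psi$ by \eqref{super} and \eqref{bend}. The claim follows from the first part of \eqref{bend}.

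(c) For large $\rho$, multiply $\psi+\rho^{-\kappa/d}\tilde\psi$ by a smooth cutoff at scale $\rho$, equal to $1$ on $B_{\rho/2}$ and supported in $B_{3\rho/4}$. The product $\psi_\rho$ has second differences $O(\rho^{-d_*})$ where the cutoff varies. Hence
\[
0\le\psi_\rho\le Ch\1_{B_\rho},\qquad \L\psi_\rho\le-c(\1_{\{0\}}+\rho^{-2}h\1_{B_\rho})+C\rho^{-d_*}\1_{B_\rho}.
\]
For bounded $\rho$ the same holds with $\psi_\rho=0$. Apply \eqref{super} to $\Psi=\sum_{z\in A}\psi_\rho(\cdot-z)$.

(d) Since $h(X_n)$ is a supermartingale, the probability of returning to $\{|z|\le\Lambda_0R\}$ from outside $B_{\Lambda R}$ is at most $C(\Lambda_0/\Lambda)^\kappa$. Since $|X_n|^2-n$ is a martingale, the probability of staying in $B_{\Lambda R}$ for $KR^2$ steps is at most $(\Lambda+1)^2/K$. Finally, $q_R^{n+1}\ge e^{-K-1}$ for $n<\theta$.
\end{proof}

For fixed $\eta>0$, we call random sets $\Gamma=\Gamma_R\subset A_\eta$ \emph{thin} if $\ell^d\sup_z\P(z\in\Gamma)\to0$ as $R\to\infty$.

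\begin{lem}\label{many}
\begin{itemize}
\item[(a)] $[\G_rf]_p\le C[f]_p$ for every random field $f\ge0$ and $p\ge d$.
\item[(b)] $[\G_R\1_{\{\tau\ge s\}}]_1\le Cs^{-\beta_*}$ for $s\ge1$. If $\beta_*<1$, then
\begin{equation}\label{shallow}
R^2\,[\G_R\min(w/s,1)]_1\le Cs^{-\beta_*}\qquad\text{whenever }sT\ge1 .
\end{equation}
\item[(c)] If $\Gamma$ is thin and $\Lambda_0$ is fixed, the maximal probability of hitting $\Gamma\cap B_{\Lambda_0R}$, as a function of the starting point, tends to $0$ in $[\cdot]_1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Split the sum defining $\G_rf(x)$ at the exit times from $B_{jr}(x)$, $j\ge1$. By \eqref{exit} and (F3), the $j$-th piece is at most $Ce^{-cj}jr^{-1}(\sum_{B_{jr}(x)}f^d)^{1/d}$. Its $L^p(\P)$ norm is at most $Cj^2e^{-cj}[f]_p$.

(b) By (a) and Lemma \ref{one}(c), for any random set $A$ and $\rho\le r$,
\begin{equation}\label{sparse}
[\G_r(\1_A+\rho^{-2}\Sigma_A)]_1\le C\rho^{-d_*}\big(\rho^d[\1_A]_1+[N_A]_d\big).
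\end{equation}
Take $A=\{\tau\ge s\}$ and $\rho=s^{\beta/d}$, so that $\rho^{-d_*}=s^{-\beta_*}$. Then $N_A$ is binomial with bounded mean, and \eqref{sparse} settles the case $\rho\le R$. If $\rho>R$, sum the bound $\G_R\1_{\{z\}}\le R^{-2}h_R(\cdot-z)/p_-$ over $z\in A$. By Lemma \ref{one}(b) the mean is at most $C\rho^{-d}R^{d-d_*}\le C\rho^{-d_*}$.

For \eqref{shallow} use $\min(\tau,sT)\le2\sum_{1\le2^j\le sT}2^j\1_{\{\tau\ge2^j\}}$ and $R^2=T^{\beta_*}$.

(c) Take $\rho=\ell$. Then $[N_\Gamma]_1\to0$ and $[N_\Gamma]_{2d}\le[N_{A_\eta}]_{2d}\le C$, so $[N_\Gamma]_d\to0$. By \eqref{sparse}, $R^2[\G_R\1_\Gamma]_1\to0$. Now use Lemma \ref{one}(d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{many}(b) the quantity is at most $e^2R^2[\G_R\tau]_1\le CR^2\sum_{j\ge0}2^{j(1-\beta_*)}$.
\end{proof}

From now on $\beta_*<1$.

\section{The effective Hamiltonian}

Fix $M$ and $b\in\B_\eta$, and put $\Delta(u)=F(M)-\langle u,M\rangle\ge0$. For $k\ge1$ let $r=k\ell$ and $q=q_r$. Our corrector is the value of a problem with stopping:
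\[
\phi(x)=\sup_{\tilde u,\,\sigma}E_x\Big[q^\sigma b(w_{X_\sigma})-R^{-2}\sum_{n<\sigma}q^{n+1}\Delta(u_n)\Big],\qquad W=R^2r^{-2}\phi=k^{-2}\ell^\kappa\phi .
\]
It is a stationary field, and $b(w_x)\le\phi(x)\le\|b\|$. Its Bellman equation is
\[
\phi(x)=\max\Big\{b(w_x),\ q\max_u\big[\phi(x)+L^u\phi(x)-R^{-2}\Delta(u)\big]\Big\}.
\]
The second entry is nonnegative because $\min\Delta=0$. Therefore
\begin{equation}\label{cell}
\max_{u\in U}\big[R^2L^u\phi(x)+\langle u,M\rangle\big]\le F(M)+W(x),\quad\text{with equality if }b(w_x)=0 .
\end{equation}
If $\phi^A$ is the value after the rewards at the sites of a set $A$ are replaced by $0$, then
\begin{equation}\label{delete}
0\le\phi(x)-\phi^A(x)\le\sum_{z\in A}b(w_z)h_r(x-z).
\end{equation}

\begin{prop}\label{hom}
The limit $H(M,b)=F(M)+\lim_{k\to\infty}\lim_{R\to\infty}\E W(0)$ exists and is finite. For each $k$ we have $[\phi]_d\to0$ as $R\to\infty$, and
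\begin{equation}\label{flat}
\lim_{k\to\infty}\limsup_{R\to\infty}\big[\G_R|F(M)+W-H(M,b)|\big]_1=0 .
\end{equation}
\end{prop}

\begin{proof}
In Steps 1, 2 and 4 the constants do not depend on $k$.

\emph{Step 1: an upper bound.} Take $A=A_\eta$ and $\rho=\ell$ in Lemma \ref{one}(c). Since $\phi\le2\|b\|r^2\G_r\1_A$,
\begin{equation}\label{split}
W\le Ck^{-2}\ell^\kappa\Sigma_A+Z,\qquad Z=C\G_rN_A .
\end{equation}
Here $[Z]_{2d}\le C$ by Lemma \ref{many}(a), and $[\ell^\kappa\Sigma_A]_1\le C$ by direct summation. By \eqref{sparse}, $[\G_{r'}(\ell^\kappa\Sigma_A)]_1\le C$ for $r'\ge\ell$. In particular $m:=\E W(0)\le C$. Thus $[\phi]_1\le Ck^2\ell^{-\kappa}\to0$, and $[\phi]_d\to0$ because $\phi$ is bounded.

\emph{Step 2: concentration.} Let $W'$ be $W(0)$ with the rewards in $B_\ell$ deleted. By \eqref{delete}, $\E|W(0)-W'|\le Ck^{-2}$. Take an optimal pair $(\tilde u,\sigma)$ for $W'$, and for $|z|\ge\ell$ put
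\[
a_z=k^{-2}\ell^\kappa b(w_z)E_0[q^\sigma;X_\sigma=z].
\]
Then $a_z\le Ck^{-2}$ by Lemma \ref{one}(a), and $\sum_za_z\le W'+\max\Delta$. Deleting the reward at $z$ as well gives a variable $W'_z$ which does not depend on $w_z$, and $0\le W'-W'_z\le a_z$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} yields
\[
\operatorname{Var}W'\le\sum_z\E(W'-W'_z)^2\le Ck^{-2}.
\]
Hence $[W-m]_1\le C/k$. By \eqref{split}, the field $\min(W,Z)-m$ is $O(1/k)$ in $[\cdot]_1$ and bounded in $[\cdot]_{2d}$, so it is $O(k^{-c})$ in $[\cdot]_d$. Also $|W-m|\le|\min(W,Z)-m|+Ck^{-2}\ell^\kappa\Sigma_A$. Lemma \ref{many}(a) and Step 1 give
\begin{equation}\label{conc}
[\G_{r'}|W-m|]_1\le Ck^{-c}\qquad\text{for all }r'\ge\ell .
\end{equation}

\emph{Step 3: the limit in $R$.} Fix $k$. First consider finitely many deterministic rewards $b_j^R\to b_j$ at sites $z_j^R$, where $z_j^R/\ell\to\zeta_j$ and the $\zeta_j$ are distinct and nonzero. We claim that $\ell^\kappa\phi(0)$ converges to a limit depending only on the pairs $(\zeta_j,b_j)$. By \eqref{delete} we may assume that all $b_j>0$.

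Let $\overline\varphi\ge\underline\varphi\ge0$ be the half-relaxed limits of $\ell^\kappa\phi(\ell\,\cdot)$. By \eqref{delete} and Lemma \ref{one}(a),
\[
\overline\varphi\le\sum_jb_j\Phi(\cdot-\zeta_j).
\]
Aiming at one site gives $\ell^\kappa\phi\ge b_j^R\ell^\kappa h_r(\cdot-z_j^R)-k^2\max\Delta$. So by Lemma \ref{one}(b),
\[
\underline\varphi(\zeta)\ge(1-o(1))\,b_j\Phi(\zeta-\zeta_j)\qquad\text{as }\zeta\to\zeta_j .
\]
By \eqref{cell}, away from the $\zeta_j$ the two limits are a subsolution and a supersolution of
\[
k^{-2}\varphi=F(M+D^2\varphi)-F(M).
\]
For $\lambda\in(0,1)$ and a suitable $C=C(k,M)>0$, the function $\lambda\overline\varphi-C(1-\lambda)$ is again a subsolution. It lies below $\underline\varphi$ near each $\zeta_j$ and near infinity, hence everywhere by comparison. Letting $\lambda\to1$ gives $\overline\varphi=\underline\varphi$. The same comparison applies to two different approximating sequences, which proves the claim.

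Return to the random medium. Delete the rewards outside $\{\ell/j\le|z|\le j\ell\}$. By \eqref{delete} and Lemma \ref{one}(b), the upper limit in $R$ of the change in $\E W(0)$ tends to $0$ as $j\to\infty$. The points $(z/\ell,w_z)$, for $z\in A_\eta$ in the annulus, converge in law to a Poisson process of intensity $d\zeta\,\beta w^{-1-\beta}dw$. The function $b$ is almost surely continuous at its marks. The truncated $W(0)$ is at most a constant times the number of points, so it is uniformly integrable. By the claim and Skorokhod's representation its mean converges. Hence $m_k=\lim_R\E W(0)$ exists, and it depends on the law of $\tau_0$ only through $\beta$.

\emph{Step 4: the limit in $k$.} Indicate $k$ by a subscript, and let $r'=k'\ell$. By \eqref{cell}, $R^2L^u\phi_k\le\Delta(u)+W_k$. Apply \eqref{dynkin} to $\phi_k$ with discount $q_{r'}$, and use $b(w_x)\le\phi_k(x)$. This gives
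\[
W_{k'}\le(k/k')^2W_k+\G_{r'}W_k .
\]
By \eqref{conc}, $\limsup_{k'}m_{k'}\le m_k+Ck^{-c}$ for every $k$. So $m_k$ converges. Finally, \eqref{conc} with $r'=R$ gives \eqref{flat}.
\end{proof}

\begin{prop}\label{ham}
$H$ extends to $\B$ and has the properties listed in Theorem \ref{T1}. Moreover,
\begin{gather}
-F(-M')\le H(M+M',b)-H(M,b)\le F(M'),\label{ell}\\
|H(M,b)-H(M,b')|\le C\|b-b'\|_*,\qquad \|b\|_*:=\sum_{j\in\Z}2^{-j\beta_*}\sup_{[2^j,2^{j+1})}|b| .\label{lip}
\end{gather}
\end{prop}

\begin{proof}
After stopping, the controller can use a maximizer of $\langle u,M\rangle$. Therefore
\[
F(M)+W(x)=\sup_{\tilde u,\,\sigma}r^{-2}E_x\Big[R^2q^\sigma b(w_{X_\sigma})+\sum_{n\ge0}q^{n+1}\langle u_n,M\rangle\Big].
\]
This is a supremum of linear functions of $(M,b)$. It gives subadditivity, homogeneity, monotonicity and $H(M,0)=F(M)$, and hence \eqref{ell}. Replacing $T$ by $T/a$, with $r$ unchanged, replaces $w$ by $aw$, $R^2$ by $a^{-\beta_*}R^2$ and $k$ by $a^{\beta/d}k$. This gives the scaling identity in \eqref{Hprop}.

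For positivity take $M=0$ and $b=\1_{[1,\infty)}$. Suppose that $A_1$ meets $B_{j\ell}$. By the central limit theorem, a constant control brings the walk within any fixed small multiple of $\ell$ of $A_1$ in $\lceil\ell^2\rceil$ steps, with probability bounded below. Lemma \ref{one}(b) then gives $W_1(0)\ge c_j>0$ for large $R$. Hence $\limsup_R\P(W_1(0)<\delta)\to0$ as $\delta\to0$.

Use the optimal feedback for $\phi_1$ until the hitting time $\sigma$ of $A_1$. Before $\sigma$ we have $L^u\phi_1=\ell^{-2}\phi_1=R^{-2}W_1$. For $k\ge2$ and $r=k\ell$, formula \eqref{dynkin} gives
\[
\phi_k(0)\ge E_0q^\sigma\ge\tfrac12R^{-2}E_0\sum_{n<\sigma}q^{n+1}W_1(X_n).
\]
Consequently $W_k(0)\ge\frac\delta2\big(1-\phi_k(0)-\G_r\1_{\{W_1<\delta\}}(0)\big)$. By Lemma \ref{many}(a), $m_k\ge\delta/4$ for a small $\delta$ independent of $k$.

By scaling, $H(0,\1_{[s,\infty)})=cs^{-\beta_*}$. A dyadic decomposition and the bound $|H(M,b)-H(M,b')|\le H(0,|b-b'|)$ give \eqref{lip} on $\bigcup_\eta\B_\eta$. For $b\in\B$ we have $\|b\1_{(0,\eta)}\|_*=O(\eta^{1-\beta_*})$. So $H$ and its properties extend by continuity.
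\end{proof}

In particular $H$ is uniformly elliptic, and $H(M+sI,b)=H(M,b)+s/2$.

\section{HJB for the scaled CTRW with deep traps only}

In this section $\eta\in(0,1)$ is fixed. We call the sites of $A_\eta$ deep and the others shallow. Let $\mathcal X=C_\infty(\R^d\times[\eta,\infty])$. For $f\in\mathcal X$ and deep $z$, write $f_z=f(z/R,w_z)$.

\subsection{The pay-off at the first deep trap}

For $f\in\mathcal X$ consider the equation
\begin{equation}\label{static}
H\big(D^2S,(f(y,\cdot)-S)_+\1_{[\eta,\infty)}\big)=0,\qquad S\in C_\infty(\R^d).
\end{equation}
The operator is nonincreasing in $S$ and, by \eqref{lip}, continuous in $y$ uniformly in the Hessian. Adding $\eps(|y|^2-\Lambda^2)$ makes a subsolution strict in $B_\Lambda$. So comparison holds on balls \cite[Section 5.C]{CIL}, and hence on $\R^d$ for functions ordered at infinity.

If $f$ has compact support, then $0$ is a subsolution and $\min(\|f\|,C\Phi)$ is a supersolution for large $C$. Perron's method gives a unique solution $\Pi f=\Pi^\eta f\ge0$. By comparison,
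\begin{equation}\label{mono}
f\le f'+a,\quad a\ge0\quad\Longrightarrow\quad\Pi f\le\Pi f'+a .
\end{equation}
By this and stability, \eqref{static} is solvable for all $f\in\mathcal X$. If $f$ is Lipschitz in $y$, then so is $\Pi f$ by translation invariance, and $\Pi f\in C^2$ by (F2).

Let $\sigma=\inf\{n\ge0:X_n\in A_\eta\}$ and $\Pi_Rf(x)=\sup_{\tilde u}E_x[f_{X_\sigma};\sigma<\infty]$.

\begin{prop}\label{stat}
For $f\in\mathcal X$, $\ [\Pi_Rf-(\Pi f)(\cdot/R)]_1\to0$.
\end{prop}

\begin{proof}
Both operators are contractions, so we may take $f$ compactly supported and Lipschitz in $y$. Put $S=\Pi f$ and $b_y=(f(y,\cdot)-S(y))_+\1_{[\eta,\infty)}$. Fix $\delta>0$. Choose $\Lambda_0$ so that $f=0$ and $S\le\delta$ for $|y|\ge\Lambda_0-1$, and take $\Lambda,K,\theta$ from Lemma \ref{one}(d). For $|x|\ge\Lambda R$ both $\Pi_Rf(x)$ and $S(x/R)$ are $O(\delta)$, so assume $|x|<\Lambda R$.

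\emph{Patching correctors.} Let $\delta'=\delta/K$. Choose $a\in(0,1/2)$ such that $D^2S(y)$ and $b_y$ change by at most $\delta'$ over distances at most $2a$ in $B_{\Lambda+2}$. Let $\{y_j\}$ be a finite $a$-net of this ball. Put $M_j=D^2S(y_j)$ and $b_j=(b_{y_j}-\delta')_+$. Let $\phi_j,W_j$ now denote the correctors for $(M_j,b_j)$, with a common $k$. Then $|H(M_j,b_j)|\le C\delta'$, and
\begin{equation}\label{freeze}
b_j\le b_y\le b_j+2\delta'\qquad\text{if }y\in B_{\Lambda+2},\ |y-y_j|\le2a .
\end{equation}

After each step toss an independent coin with success probability $\lambda R^{-2}$. Let $y_{J_n}$ be the net point nearest to the scaled position at the last success, or at step $0$ if there has been none. Let $\theta'$ be the first $n$ with $|X_n/R-y_{J_n}|>2a$. Cut the first $\lceil KR^2\rceil$ steps into blocks of length $\lceil R^2/\sqrt\lambda\rceil$. By Azuma's inequality, outside an event of probability $O(K\sqrt\lambda e^{-ca^2\sqrt\lambda})$, every block contains a success and the walk oscillates by at most $aR/2$ in it. So we can fix $\lambda$ such that $P_x(\theta'\le\theta)\le\delta$ for large $R$ and all strategies. The event
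\[
\Omega=\{\theta'>\theta,\text{ and }|X_n|>\Lambda_0R\text{ for all }n\ge\theta\}
\]
has probability at least $1-2\delta$.

Put $Q_n=S(X_n/R)+\phi_{J_n}(X_n)$, so that $0\le Q_n\le2\|f\|$, and
\[
\mathcal E=C\delta'+\sum_j|F(M_j)+W_j-H(M_j,b_j)|+\lambda\sum_j\sum_{|e|=1}\phi_j(\cdot+e).
\]
The last term bounds the effect of a change of index. By Taylor's formula and \eqref{cell}, for large $R$ and $n<\theta\wedge\theta'$,
\begin{equation}\label{drift}
R^2E[Q_{n+1}-Q_n\mid\mathcal F_n]\le\mathcal E(X_n).
\end{equation}
The left side is at least $-\mathcal E(X_n)$ if $b_{J_n}(w_{X_n})=0$ and $u_n$ is a maximizer in \eqref{cell} for $\phi_{J_n}$. Let $e_R(x)=\sup_{\tilde u}R^{-2}E_x\sum_{n<\theta}\mathcal E(X_n)$. By \eqref{occ}, Proposition \ref{hom} and Lemma \ref{many}(a), we can fix $k$ so that $\limsup_R[e_R]_1\le C\delta$, where $C$ does not depend on $\delta$.

\emph{Upper bound.} Stop $Q$ at $\sigma\wedge\theta\wedge\theta'$. On $\Omega\cap\{\sigma\le\theta\}$ we have $f_{X_\sigma}\le Q_\sigma+2\delta'$, by \eqref{freeze} and $\phi_j(z)\ge b_j(w_z)$. On $\Omega\cap\{\sigma>\theta\}$ the pay-off is $0\le Q_\theta$. By \eqref{drift},
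\[
\Pi_Rf(x)\le S(x/R)+\sum_j\phi_j(x)+e_R(x)+C\delta .
\]

\emph{Lower bound.} Let $A^+=\{z:b_{z/R}(w_z)>0\}\subset A_\eta\cap B_{\Lambda_0R}$, with hitting time $\sigma^+$. Consider first the auxiliary pay-off $f_{X_{\sigma^+}}\1_{\{\sigma^+<\theta\}}$. Use the maximizers in \eqref{cell} and stop $Q$ at $\sigma^+\wedge\theta\wedge\theta'$. By \eqref{freeze}, the lower bound on the drift holds up to this time.

Let $\Gamma$ be the set of deep $z$ with $\phi_j(z)>b_j(w_z)+\delta$ for some $j$. By \eqref{delete}, $\phi_j(z)\le b_j(w_z)+\phi_j^{\{z\}}(z)$. The last term is independent of $w_z$ and has mean at most $[\phi_j]_1\to0$. So $\Gamma$ is thin.

On $\Omega$, if $\sigma^+<\theta$ and $X_{\sigma^+}\notin\Gamma$, then $Q_{\sigma^+}\le f_{X_{\sigma^+}}+\delta$ by \eqref{freeze}. On $\Omega\cap\{\sigma^+\ge\theta\}$ we have $|y_{J_\theta}|\ge\Lambda_0-1$, so $\phi_{J_\theta}=0$ and $Q_\theta\le\delta$. By Lemma \ref{many}(c), the auxiliary value is at least $S(x/R)-e_R(x)-C\delta$, up to an error tending to $0$ in $[\cdot]_1$.

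The auxiliary problem depends on the medium only through $A^+$ and the depths on it. Choose an optimal strategy for it that uses only these data. Given the data, each other site is deep with probability at most $C\ell^{-d}$. The averaged probability that this strategy meets $A_\eta\setminus A^+$ before $\theta$ is therefore at most
\[
CKR^2\ell^{-d}=CK\ell^{d_*-d}\to0 .
\]
Outside this event and one of probability $\delta$, the auxiliary and true pay-offs agree. Letting $\delta\to0$ finishes the proof.
\end{proof}

\subsection{Leaving a deep trap}

For deep $x$, define $\Pi'_Rf(x)$ like $\Pi_Rf(x)$, but with the first step $n\ge1$ at which $X_n$ is deep.

\begin{lem}\label{leave}
For $f\in\mathcal X$ and $\delta>0$, the deep sites $x$ with $|\Pi'_Rf(x)-f_x-\chi(\Pi f(x/R)-f_x)|>\delta$ form a thin set.
\end{lem}

\begin{proof}
Define $\Pi_R^xf$ like $\Pi_Rf$, with $A_\eta\setminus\{x\}$ in place of $A_\eta$. It is independent of $w_x$ and equals $\Pi_Rf$ when $x$ is shallow. Fix $\rho\ge2$. Consider the event that $B_{\rho+1}(x)\setminus\{x\}$ contains no deep site and $|\Pi^x_Rf-\Pi f(x/R)|\le\rho^{-\kappa}$ on $B_{\rho+1}(x)$. It is independent of $w_x$. By Proposition \ref{stat}, its probability tends to $1$ uniformly in $x$.

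For $|z-x|\ge\rho$ we have $|\Pi_Rf(z)-\Pi_R^xf(z)|\le2\|f\|h(z-x)\le C\rho^{-\kappa}$. Let $p(\tilde u)$ be the probability of leaving $B_\rho(x)$ before returning to $x$. On the event above, dynamic programming gives
\[
\Pi'_Rf(x)=f_x+\sup_{\tilde u}\,p(\tilde u)\big(\Pi f(x/R)-f_x\big)+O(\rho^{-\kappa}).
\]
Also $p(\tilde u)$ is within $C\rho^{-\kappa}$ of the probability of never returning. Take $\rho$ large.
\end{proof}

\subsection{The time dependent problem}

Let $Y^\eta$ be obtained from $Y$ by setting the waiting times at shallow sites to zero. If the walk makes only finitely many visits to deep sites, then after the last one $Y^\eta$ goes to a cemetery point, where all pay-offs vanish. For $f\in\mathcal X$, the equation
\begin{equation}\label{ode}
\partial_tv=w^{-1}\chi(\Pi v-v),\qquad v(0)=f,
\end{equation}
has a globally Lipschitz right side on $\mathcal X$. So it has a unique solution $v\in C^1([0,\infty);\mathcal X)$.

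\begin{prop}\label{deep}
For each $t\ge0$, the difference $\sup_{\tilde u}E_xf_{Y^\eta(t)}-\Pi v(t)(x/R)$ tends to $0$ in $[\cdot]_1$. The limit is attained by strategies that use only the path, the set $A_\eta$, and the depths and waiting times on $A_\eta$.
\end{prop}

\begin{proof}
Let $\Gamma$ be the set of deep $z$ at which the error in Lemma \ref{leave}, with $v(s)$ in place of $f$, exceeds $\delta$ for some $s\le t$. The set $\{v(s):s\le t\}$ is compact in $\mathcal X$, and the error is Lipschitz in $f$. So $\Gamma$ is thin. By Lemma \ref{one}(d), all terms in the error are uniformly small for large $|z|/R$. Hence $\Gamma\subset B_{\Lambda_0R}$ for some $\Lambda_0$.

At a deep site $z$, the process $Y^\eta$ jumps (possibly back to $z$) at rate $1/w_z\le1/\eta$. If it jumps at time $s$, the conditional mean of $v(t-s)$ at its next position is at most $\Pi'_Rv(t-s)(z)$. By \eqref{ode}, the process $s\mapsto v(t-s)_{Y^\eta(s)}$ has drift at most $\delta/\eta$ until $\Gamma$ is hit.

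Its drift is at least $-2\delta/\eta$ if at each departure we use a $\delta$-optimal strategy for $\Pi'_Rv(t-s)(z)$. By compactness, finitely many such strategies suffice for each $z$, and they need only the listed data. Since $Y^\eta(0)$ is the first deep site, the value differs from $\Pi_Rv(t)(x)$ by at most
\[
2t\delta/\eta+C\sup_{\tilde u}P_x(X\text{ hits }\Gamma).
\]
Apply Lemma \ref{many}(c) and Proposition \ref{stat}, and let $\delta\to0$.
\end{proof}

\section{Classical solution of the limiting fractional HJB}

We prove Theorem \ref{T1}(i). Let $v^\eta$ solve \eqref{ode} with $f=g$, and put $S^\eta=\Pi^\eta v^\eta$.

\emph{Comparison.} Let $v$ be any solution of \eqref{ode}. Suppose that $v'$ is continuous with values in $\mathcal X$, and that $w\partial_tv'=\chi(S'-v')$ with $S'\ge\Pi^\eta v'$. Then for $a\ge0$,
\begin{equation}\label{comp}
v(0)\le v'(0)+a\quad\Longrightarrow\quad v\le v'+a,\quad\Pi^\eta v\le S'+a .
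\end{equation}
Indeed, let $m(t)=\|(v-v'-a)_+(t)\|$. By \eqref{mono}, $\partial_t(v-v')\le m/\eta$ wherever $v-v'>a$. Gronwall's lemma gives $m=0$.

It follows that $S^\eta$ increases as $\eta$ decreases, and that $S^\eta$ and $v^\eta$ are Lipschitz in $y$ with the same constant as $g$. It also follows that $0\le S^\eta\le\Psi$ for every $\Psi\in C_\infty(\R^d)$ with $\Psi\ge g_+$ and $F(D^2\Psi)\le0$. One such $\Psi$ is $\min(\|g\|,C\Phi)$. For $t>0$ put $S=\lim_{\eta\downarrow0}S^\eta$, and define $v$ by the second line of \eqref{main}.

\emph{Regularity in time.} For $a,\mu>0$ let $\tilde S(t,y)=S^\eta(at,\mu y)$ and $\tilde v(t,y,w)=v^\eta(at,\mu y,aw)$. Then $w\partial_t\tilde v=\chi(\tilde S-\tilde v)$, and by \eqref{Hprop},
\[
H\big(D^2\tilde S,\ \mu^2a^{-\beta_*}(\tilde v-\tilde S)_+\1_{[\eta/a,\infty)}\big)=0 .
\]
For $\mu=1$ and $a<1$ this is a supersolution, so $S^\eta(at,y)\ge S^{\eta/a}(t,y)$. Hence $S$ is nonincreasing in $t$. For $\mu^2=a^{\beta_*}$ it is the solution with cutoff $\eta/a$ and datum $g(\mu\,\cdot)$. So \eqref{comp} and the Lipschitz bound in $y$ give
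\[
|S^\eta(at,y)-S^{\eta/a}(t,y)|\le C(1+|y|)(a-1),\qquad1\le a\le2 .
\]
Thus $S$ is locally Lipschitz for $t>0$. By Dini's theorem, $S^\eta(t)\to S(t)$ uniformly on $\R^d$.

Since $S^{\eta/a}\ge S^\eta$ for $a\ge1$, we also get $t\,\partial_tS^\eta\ge-C(1+|y|)$ for almost every $t$. Wherever $z=v^\eta-S^\eta$ is positive, it follows that $\partial_tz\le-p_-z/w+C(1+|y|)/t$. Integrating from $t/2$ to $t$ gives
\begin{equation}\label{small}
(v^\eta-S^\eta)_+\le C\min\big(1,(1+|y|)w/t\big),
\end{equation}
uniformly in $\eta$.

\emph{The equation.} Fix $t>0$ and put $b_y=(v(t,y,\cdot)-S(t,y))_+$. By dominated convergence in the equation for $v$, we have $v^\eta(t)\to v(t)$ uniformly in $y$ and in $w$ bounded away from $0$. Together with \eqref{small}, this gives $(v^\eta-S^\eta)_+\1_{[\eta,\infty)}\to b_y$ in $\|\cdot\|_*$, locally uniformly in $y$. By \eqref{lip} and stability, $H(D^2S,b_y)=0$ in the viscosity sense.

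Locally, $|b_y(w)-b_{y'}(w)|\le C\min(w,|y-y'|)$. Hence $\|b_y-b_{y'}\|_*\le C|y-y'|^{1-\beta_*}$, and $S(t,\cdot)\in C^2$ by (F2).

\emph{The initial value.} As $t\downarrow0$, $S(t)$ increases to a Lipschitz function $S(0)$, which lies below every $\Psi$ as above. The convergence is uniform. Since $F(D^2S)\le H(D^2S,b_y)=0$, stability gives $F(D^2S(0))\le0$.

Suppose that $S(0)\le g-2\delta$ on a ball with centre $y_0$. Since $|\partial_tv|\le2\|g\|/w$, on this ball $b_y\ge\delta\1_{[Ct,\infty)}$, and so $H(0,b_y)\ge ct^{-\beta_*}$. For a large $K$ independent of $t$, the function $S(t,y)+K|y-y_0|^2$ has an interior minimum in the ball. At that point $0=H(D^2S,b_y)\ge ct^{-\beta_*}-K$, which is false for small $t$. So $S(0)\ge g$. This shows that $\hat g$ exists and equals $S(0)$.

\emph{Uniqueness.} Let $S,S'$ be classical solutions, and suppose that $m_0=\sup_{[0,t_1]\times\R^d}(S-S')>0$. Choose $\Lambda$ with $|S-S'|<m_0/2$ for $|y|\ge\Lambda$ and $t\le t_1$, and then $\eps>0$ with $\eps\Lambda^2<m_0/2$. The maximum of $S-S'+\eps|y|^2$ over $[0,t_1]\times\overline B_\Lambda$ is attained at some $(t_0,y_0)$ with $t_0>0$ and $|y_0|<\Lambda$.

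The number $m=(S-S')(t_0,y_0)$ is positive and bounds $(S-S')(t,y_0)$ for $t\le t_0$. So $v\le v'+m$ at $(t_0,y_0)$, that is, $v-S\le v'-S'$. Also $D^2S\le D^2S'-2\eps I$ there. The two equations give $0\le-\eps$, a contradiction. This proves (i). \qed

\section{Fractional HJB for the scaled CTRW with all traps}

We prove Theorem \ref{T1}(ii) and (iii). Fix $t>0$, $\delta>0$ and $\eps\in(0,t)$. Choose $\Lambda_0$ with $g=0$ outside $B_{\Lambda_0}$, and take $K,\theta$ from Lemma \ref{one}(d). Introduce the clocks
\[
t_n=\sum_{m<n}w_{X_m}\gamma_m,\qquad t_n^\eta=\sum_{m<n}w_{X_m}\gamma_m\1_{A_\eta}(X_m),\qquad \Xi=t_\theta-t_\theta^\eta .
\]
Let $\nu(s)=\sup\{n:t_n\le s\}$, and define $\nu^\eta(s)\le\infty$ in the same way. Then $Y(s)=X_{\nu(s)}$ and $Y^\eta(s)=X_{\nu^\eta(s)}$, where $X_\infty$ is the cemetery point.

\subsection{The lower bound}

Fix $\eta$ and use the strategies of Proposition \ref{deep} for $f=g$. They ignore the shallow depths. Choose $\beta'$ with $\beta_*<\beta'<\min(\beta,1)$. Given $A_\eta$, a shallow $w_z$ has mean at most $C\,\E w_0^{\beta'}=O(T^{-\beta'})=o(R^{-2})$. Hence $\E E_x\Xi\to0$ uniformly in $x$.

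The probability that $Y^\eta$ jumps during $(t-\eps,t]$ is at most $\eps/\eta$. If it does not jump and $\Xi\le\eps$, then
\[
\nu^\eta(t)\wedge\theta\le\nu(t)\le\nu^\eta(t).
\]
So the two indices coincide or are both at least $\theta$. In the second case both pay-offs vanish, outside an event of probability $\delta$. Therefore
\[
\limsup_{R\to\infty}\big[(S^\eta(t,\cdot/R)-S_R(t,\cdot))_+\big]_1\le C(\delta+\eps/\eta).
\]
Let $\eps,\delta\to0$ and then $\eta\to0$. This is the lower bound in (ii).

\subsection{The upper bound}

A general strategy may seek out shallow traps. By \eqref{occ} and \eqref{shallow}, for large $R$,
\begin{equation}\label{lag}
\sup_x\E\sup_{\tilde u}P_x(\Xi>\eps)\le Ce^K\eta^{1-\beta_*}/\eps .
\end{equation}
This forces us to take $\eps$ much larger than $\eta$, so we must allow for jumps during the last $\eps$ units of time.

First, uniformly in $x$, in the strategy and in the finite stopping step $\nu$,
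\begin{equation}\label{stop}
E_xg(X_\nu/R)\le\hat g(x/R)+o(1)\qquad(R\to\infty).
\end{equation}
Indeed, $g(X_\nu/R)\le\hat g(X_{\nu\wedge\theta}/R)$ outside an event of probability $\delta$. A mollification $\tilde g$ of $\hat g$ satisfies $\langle u,D^2\tilde g\rangle\le0$ for every $u$, so $\tilde g(X_n/R)$ has drift at most $O(R^{-3})$ per step. Both $\delta$ and $\|\tilde g-\hat g\|$ can be taken arbitrarily small, which gives \eqref{stop}.

Define
\[
f^\eps(y,w)=g(y)+(\hat g(y)-g(y))(1-e^{-\eps/w}).
\]
Let $n'=\nu^\eta(t-\eps)$. The stopping time $t_*=t-\eps+t_{n'}-t_{n'}^\eta$ is the true time at which the truncated clock reads $t-\eps$; we set $t_*=\infty$ if $n'=\infty$.

On $\{t_*\le t\}$, the particle is at the deep site $z=Y^\eta(t-\eps)$ at time $t_*$. It jumps before time $t$ with conditional probability at most $1-e^{-\eps/w_z}$. By \eqref{stop}, its conditional expected pay-off is at most $f^\eps_z+o(1)$.

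On $\{t_*>t,\ \Xi\le\eps\}$ we have $n'\ge\theta$. Hence $t_\theta\le t$ and $\nu(t)\ge\theta$. Outside an event of probability $\delta$, the true pay-off is then $0\le f^\eps_{Y^\eta(t-\eps)}$. Altogether,
\begin{equation}\label{upper}
S_R(t,x)\le\sup_{\tilde u}E_xf^\eps_{Y^\eta(t-\eps)}+C\sup_{\tilde u}P_x(\Xi>\eps)+C\delta+o(1).
\end{equation}

Put $s=\eps/p_+\ge\eps$ and $\omega=\|S(s)-\hat g\|$. On $[0,s]$ the solution of \eqref{main} satisfies $w\partial_tv\ge p_+(\hat g-\omega-v)$. Thus $f^\eps\le v(s)+\omega$. Since $H$ is monotone in $b$, we have $S\ge\Pi^\eta v$. So we can apply \eqref{comp} to the pair $(v(s+\cdot),S(s+\cdot))$. It shows that the solution $v^{\eta,\eps}$ of \eqref{ode} with datum $f^\eps$ satisfies
\[
\Pi^\eta v^{\eta,\eps}(t-\eps)\le S(t-\eps+s)+\omega\le S(t)+\omega .
\]
Proposition \ref{deep}, \eqref{lag} and \eqref{upper} now give
\[
\limsup_{R\to\infty}\big[(S_R(t,\cdot)-S(t,\cdot/R))_+\big]_1\le\omega+C\delta+Ce^K\eta^{1-\beta_*}/\eps .
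\]
Let $\eta\to0$ and then $\eps,\delta\to0$. Since $\omega\to0$ with $\eps$, this proves (ii). \qed

\subsection{Nontriviality of the limit}

Monotonicity in $t$ was shown in Section 7. Next,
\[
S_R(t,x)\le\|g\|\Big(\delta+\sup_{\tilde u}P_x(t_\theta>t)\Big),\qquad P_x(t_\theta>t)\le E_x\sum_{n<\theta}\min(w_{X_n}/t,1).
\]
By \eqref{occ}, \eqref{shallow} and (ii), $\|S(t)\|\le\|g\|(\delta+Ce^Kt^{-\beta_*})$. Hence $S(t)\to0$ uniformly as $t\to\infty$.

Finally, $S(t)\ge0$ and $F(D^2S(t))\le0$. If $S(t)$ vanishes at one point for some $t>0$, it vanishes identically by the strong maximum principle. Then $H(0,v(t,y,\cdot)_+)=0$ for all $y$. But $v(t,y,w)\to g(y)$ as $w\to\infty$, so \eqref{Hprop} forces $g\le0$. This proves (iii) and completes the proof of Theorem \ref{T1}. \qed

\section{Further research}

We have not treated the critical index $\beta=d/d_*$, nor the case $d_*\le2$. For $d_*<2$ we expect a limit that remains random. The Hamiltonian $H$ is given by a cell problem, and we know no closed formula for it. Other open questions are almost sure convergence, rates of convergence, and the corresponding theorem for the controlled stable jumps of \cite{KV}.

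\end{document}
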